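\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tn}[1]{\|#1\|_{*}}

\begin{document}

\title{All-Time Mean-Field Theory and Lyapunov Exponents\\
for Multiscale $p$-Adic Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuous random network on the $p$-adic integers proposed by
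Z\'u\~niga-Galindo. Its Gaussian kernel has spectral density proportional to
$\max(1,\|\xi\|_p)^{-\rho}$. We normalize the kernel to unit input variance and
let $\rho\downarrow1$. Fix any activation that is bounded together with three
derivatives, at any coupling strength, and allow inputs and noise of finite
spatial resolution. We prove that, with probability tending to one, all
solutions simultaneously satisfy a closed mean-field equation, up to a vanishing
error, at all times after a transient. The Lyapunov dimension stays bounded, so
there is no extensive chaos. For the error-function activation with gain $g$ and
baseline $\theta>0$, and without forcing, we determine the long-time dynamics
completely. For every $g$, all solutions converge to one equilibrium, and the
largest Lyapunov exponent, with time sent to infinity first, converges to an
explicit number $\Lambda(g,\theta)<0$. If afterwards $\theta\to0$ with
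$g^2=\kappa\ln\theta^{-2}$, then $\Lambda\to\kappa-1$ for $\kappa<1$, whereas
$\Lambda\sim-\pi^2/\ln^2\theta$ for every $\kappa>1$. In this iterated limit the
transition to chaos is replaced by a whole phase that sits at the edge of chaos.
\end{abstract}

\tableofcontents

\section{Introduction}

This article is about the long-time behavior of continuous random neural
networks (NNs) of the form
\begin{equation}
\frac{\partial h(x,t)}{\partial t}=-h(x,t)+\int_{\Zp}J(x,y)\,\phi(h(y,t))\,dy
+I(x,t)+\eta(x,t). \label{network}
\end{equation}
The neurons are the points of the ring $\Zp$ of $p$-adic integers, that is, the
ends of an infinite rooted tree. The function $h$ is the activity, $\phi$ the
activation, $I$ an input, and $\eta$ a noise. The kernel $J$ is a centered
Gaussian field, drawn once and then kept fixed. We have scaled the leak rate to
one and absorbed the coupling strength into $\phi$.

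Z\'u\~niga-Galindo \cite{Z} developed a field-theoretic formalism for such
networks, with the aim of carrying the mean-field theory (MFT) of Sompolinsky,
Crisanti and Sommers \cite{SCS} over to hierarchical architectures. His toy model
is the kernel with spectral density $\max(1,\|\xi\|_p)^{-\rho}$, $\rho>1$. He
leaves two questions open: the rigorous determination of the largest Lyapunov
exponent of a continuous random NN, and what this exponent says about the toy
model. The motivation is the critical brain hypothesis. Does a hierarchical
network operate at the edge of chaos, and does it have to be tuned to do so?

We answer these questions for the toy model near the endpoint $\rho=1$, in the
setting described below. The kernel is normalized so that the input to a neuron
has variance of order one; this is the counterpart of the scaling $1/N$ in
\cite{SCS}. As $\rho\downarrow1$, the variance is shared among more and more
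levels of the tree. The results apply to every normalized radial kernel in which
no level carries a substantial share. They hold with probability tending to one.

\begin{enumerate}
\item \emph{The MFT is asymptotically exact for all initial states and all
times} (Theorem \ref{T1}). The activation is any function bounded together with
three derivatives, with no smallness condition. The forcing has finite spatial
resolution and may vanish. After a transient, every solution obeys one closed
covariance equation, with an error that does not grow in time. The initial state
and the forcing may depend on $J$.

\item \emph{There is no extensive chaos} (Theorem \ref{T2}). Under the same
hypotheses, the Lyapunov dimension of every solution is bounded by a constant
depending only on $\phi$.

\item \emph{The largest Lyapunov exponent can be computed} (Theorem \ref{T3}).
Take the error-function activation with any gain $g>0$ and baseline $\theta>0$,
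and no forcing. Then all solutions converge to one equilibrium, and the exponent
converges to a number $\Lambda(g,\theta)<0$ given by the zeros of an explicit
entire function. The exponent remains negative under weak noise of fixed
resolution.

\item \emph{The edge of chaos is a phase} (Theorem \ref{T4}). Let $\theta\to0$
with $g^2=\kappa\ln\theta^{-2}$ and $\kappa\ne1$. Then
$\Lambda\to\min(\kappa-1,0)$. The exponent rises to zero at a threshold and stays
there for all larger gains.
\end{enumerate}

The order of limits matters. Our Lyapunov exponents are those of one fixed
network as $t\to\infty$. The limit $\rho\downarrow1$ is taken second, and
$\theta\to0$ last. The main text contains the statements and their meaning. The
proofs are in Appendices A--F.

\section{Related work}

\subsection{Mean-field theory of random networks}

For $N$ neurons with independent couplings, the MFT of \cite{SCS} predicts chaos
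above a critical gain. Numerical and cavity-method studies find this chaos to be
extensive, with Lyapunov dimension proportional to $N$ \cite{Clark,EWA}. Rigorous
mean-field limits go back to Ben Arous and Guionnet \cite{BG}. They were extended
to spatially distributed networks in \cite{CT} and to correlated couplings in
\cite{FMT}. These theorems concern bounded time intervals and initial data
independent of the couplings, so they do not determine attractors or Lyapunov
exponents. For continuous kernels, \cite{Z} obtains covariance equations from an
averaged generating functional and adapts the criterion of \cite{SCS} formally.

\subsection{Hierarchical networks and criticality}

The closest earlier work is that of Ku\'smierz, Pereira-Obilinovic, Lu,
Mastrovito and Mihalas \cite{K}. They study, by non-rigorous MFT and simulation, a
discrete-time network with finitely many levels, each with a large branching
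number. Their variance recursion is a discrete counterpart of the stationary form
of our equation (\ref{MFT}). They find that every active state is chaotic, with a
small exponent when the activity is balanced across many levels. Their
calculation treats the perturbation as independent of the state. In our regime
the correlation between the two is what determines the exponent.

Self-tuned marginality was found by Landau and Sompolinsky \cite{LS} in networks
with a structured low-rank component. McClain et al.\ \cite{McC} obtain a
critical phase by adding a unit that pools the activity and lowers the recurrent
gain. Our network has no such unit, but a similar feedback results from the
saturation of $\phi$ at fine scales. Multistability of $p$-adic networks, and
numerical experiments with independent couplings on the tree, appear in
\cite{Z2}.

\subsection{Uniform Gaussian estimates and deep networks}

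A tall Gaussian matrix sends every vector to one whose coordinates have a nearly
Gaussian empirical law. This Dvoretzky-type phenomenon was quantified in
Wasserstein distance by Bartl and Mendelson \cite{BM}. Related uniform estimates
for expanding layers were used by Hand and Voroninski \cite{HV}. Lemma \ref{gauss}
below is a conditional, multiscale version of this idea. The triangular parts of
our kernel are analogous to the quasinilpotent operator of Dykema and Haagerup
\cite{DH}. Covariance equations in a continuous depth variable are known for
residual networks \cite{HY}.

\section{Multiscale random networks on $\Zp$}\label{setup}

\subsection{The kernel}

Let $H$ be the real space $L^2(\Zp)$ for the Haar probability measure. Let
$\cD_l$ be the space of functions constant on balls of radius $p^{-l}$, and let
$P_l$ be the orthogonal projection onto it. Put $P_{-1}=0$, $Q_l=P_l-P_{l-1}$ and
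$d_l=\operatorname{rank}Q_l$. Thus $d_0=1$ and $d_l=p^l-p^{l-1}$ for $l\geq 1$.
Choose an orthonormal basis $(e_i)$ with $e_i$ in the range of $Q_{l(i)}$. Then
$\sum_{l(i)=n}e_i(x)^2=d_n$ for every $x$.

Let $w_n\ge0$ be weights with $\sum_{n\ge0}w_n=1$. The entries
$\langle e_i,Je_j\rangle$ are independent centered Gaussian variables with
\begin{equation}
\operatorname{Var}\langle e_i,Je_j\rangle=w_n/d_n,\qquad n=\max\{l(i),l(j)\}.
\label{kernel}
\end{equation}
Equivalently, $J(x,y)$ is the stationary generalized Gaussian field on $\Zp^2$
whose spectral density is $w_n/d_n$ where $\max(1,\|\xi\|_p)=p^n$. We have
$\E\|J1\|^2=1$, and $J$ is almost surely a compact operator on $H$ (Lemma
\ref{norms}). Our small parameter is
\[
\eps=\max_n w_n .
\]

The normalized toy model of \cite{Z} is the case
\[
w_n=\frac{d_np^{-n\rho}}{Z_\rho},\qquad
Z_\rho=\frac{1-p^{-\rho}}{1-p^{1-\rho}},\qquad \eps=\frac1{Z_\rho}.
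\]
Here $\eps\to0$ exactly when $\rho\downarrow1$. The value $\rho=2$ singled out in
\cite{Z} is where $J$ ceases to be Hilbert--Schmidt, but the network remains well
posed for every $\rho>1$. For $\rho\le1$ the series $\sum d_np^{-n\rho}$
diverges, and the unnormalized kernel does not even map constants into $H$.

\subsection{Depth}

Put $m=\lfloor\eps^{-1/2}\rfloor$. For $0\le u<1$, let $l(u)$ be the least
$l\ge m$ with $w_0+\dots+w_l\ge u$. This sum then differs from $u$ by at most
$2\sqrt\eps$. Set $\Pi_u=P_{l(u)}$, and let $\Pi_1$ be the identity. We call $u$
the \emph{depth}. For $f,f'\in H$ define
\begin{equation}
[f,f']_u=\int_0^u\langle\Pi_{u'}f,\Pi_{u'}f'\rangle\,du' . \label{bracket}
\end{equation}

\subsection{Solutions and conventions}

We assume that $\phi\in C^3(\R)$ and that $\phi,\phi',\phi'',\phi'''$ are bounded
by a constant $L\ge1$. We write (\ref{network}) as
\begin{equation}
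h(t)=e^{-t}h(0)+b(t)+Jf(t),\qquad f(t)=\int_0^te^{s-t}\phi(h(s))\,ds,
\label{mild}
\end{equation}
where $b(t)=\int_0^te^{s-t}(I+\eta)(s)\,ds$. A \emph{solution} means a solution
of (\ref{mild}) for some $h(0)\in H$ and some continuous
$b:[0,\infty)\to\cD_m$ with $b(0)=0$. No bound is imposed on $b$. Since
$m\to\infty$, this covers every path of a noise that is white in time and has a
fixed spatial resolution. Given $h(0)$ and $b$, the solution exists and is unique,
because $h\mapsto J\phi(h)$ is Lipschitz.

The prime $p$ and the function $\phi$ are fixed. \emph{With high probability}
(w.h.p.) means with probability, over $J$, tending to one as $\eps\to0$. In
statements about $J$, the symbol $o(1)$ denotes a quantity bounded in absolute
value by a random variable that tends to zero in probability as $\eps\to0$. This
variable may depend on $J$ and on fixed parameters. It never depends on the
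vectors, depths, solutions or times in the formula.

\section{The road map}

We split $J=A+B$, where
\[
A=\sum_{n\ge0}Q_nJP_n,\qquad B=\sum_{n\ge1}P_{n-1}JQ_n .
\]
The operator $A$ sends coarse scales to finer ones, and $B$ does the reverse.
Both have norm of order one. The argument has four steps.

First, most of the variance of $Af$ at a given depth is produced by a much
coarser part of $f$. That part ranges over a space of comparatively small
dimension. A union bound then shows that $u\mapsto\Pi_uAf$ is close to a Gaussian
martingale for \emph{every} $f$ at once (Appendix A). So we never have to ask how
a trajectory depends on $J$.

Second, $B$ nearly annihilates every function of these martingales. The feedback
through $B$ therefore dies out, starting from the finest scales (Appendix B).
Although $J$ and $J^*$ have the same law, the network ends up acting as a deep
feedforward network whose layers are the levels of the tree. This gives Theorem
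\ref{T1}.

Third, one feedback loop survives. The variance at fine scales smooths $\phi$, and
so changes the gain at coarse scales. In a suitable norm the linearized coupling
is an arbitrarily small operator plus an operator of rank one (Appendix C). This
gives Theorem \ref{T2}.

Fourth, for the error function we find a Lyapunov functional for the mean-field
equation that works at every gain (Appendix D). The rank-one structure reduces the
spectrum to the zeros of one entire function. We locate these zeros in Appendix E
and return to the actual network in Appendix F.

\section{Mean-field theory at all times}

To a solution we attach the order parameter $c_u(t,s)=[f(t),f(s)]_u$. We also put
\[
\mathcal C_u(t,s)=\int_{\Zp}\E\big[\phi(b(x,t)+Z)\,\phi(b(x,s)+Z')\big]\,dx ,
\]
where $(Z,Z')$ is a centered Gaussian vector with
\[
\E Z^2=c_1(t,t),\qquad \E Z'^2=c_1(s,s),\qquad \E ZZ'=c_u(t,s).
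\]

\begin{theorem}\label{T1}
There is a constant $C$, depending only on $L$, such that the following holds for
all solutions, all $t,s\ge0$ and all $u\in[0,1]$, with
\[
\mathrm{err}=C(e^{-t/2}+e^{-s/2})\|h(0)\|+o(1).
\]

\noindent(i) Under the Haar measure, the joint law of $\Pi_u(h-b)(t)$ and
$\Pi_u(h-b)(s)$ is within $\mathrm{err}$, in the Wasserstein distance $\cW_2$, of
the centered Gaussian law with variances $c_u(t,t)$, $c_u(s,s)$ and covariance
$c_u(t,s)$.

\noindent(ii) The order parameter satisfies
\begin{equation}
\Big|(\partial_t+1)(\partial_s+1)c_u(t,s)-\int_0^u\mathcal C_{u'}(t,s)\,du'\Big|
\le\mathrm{err}. \label{MFT}
\end{equation}
\end{theorem}

The number $\langle P_lh(t),P_lh(s)\rangle$ is the average of $h(x,t)h(y,s)$ over
the pairs with $|x-y|_p\le p^{-l}$. Thus (\ref{MFT}) is a closed, spatially
averaged form of the covariance equation of \cite{Z}. It holds for an individual
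network, with no average over $J$, the noise, or the initial state.

\section{The linearized double-copy system}

Two copies of the network with the same kernel and the same forcing, started
infinitesimally close to each other, differ by a solution of
\begin{equation}
\partial_tv=-v+J\big(\phi'(h(t))v\big). \label{tangent}
\end{equation}
Let $\mathcal U(t)$ be the propagator of this equation on $H$, and set
\[
\Sigma_k=\limsup_{t\to\infty}\frac1t\ln\big\|{\textstyle\bigwedge^k}\mathcal U(t)\big\|,
\qquad \lambda_1=\Sigma_1 .
\]
Thus $\lambda_1$ is the largest Lyapunov exponent, and $\Sigma_k$ is the largest
growth rate of $k$-dimensional volumes.

\begin{theorem}\label{T2}
For every $\vartheta\in(0,1)$ there is $C=C(L,\vartheta)$ such that, w.h.p., every
solution satisfies $\Sigma_k\le C-(1-\vartheta)k$ for all $k\ge1$.
\end{theorem}

In particular, the Lyapunov dimension and the sum of the positive exponents stay
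bounded as the number of active levels tends to infinity.

\section{The edge of chaos}

\subsection{The largest Lyapunov exponent}

We now take
\begin{equation}
\phi(z)=g\Big(\theta+\int_0^ze^{-y^2/2}\,dy\Big),\qquad g>0,\quad\theta>0.
\label{erf}
\end{equation}
The baseline $\theta$ can also be read as a constant stimulus entering through
the kernel. Put $F(r)=g^2(\theta^2+\arcsin r)$. Let $R\in(0,1)$ be the unique
root of
\begin{equation}
\int_0^R\frac{dr}{F(r)}=1-R, \label{R}
\end{equation}
and define the entire function
\begin{equation}
D(\zeta)=1-R+\int_0^R\Big(\frac{F(R)}{F(r)}\Big)^{\zeta}dr . \label{D}
\end{equation}
Since $D(0)=1$, the set $\cZ=\{0\}\cup\{1/\zeta: D(\zeta)=0\}$ is compact. We set
\[
\Lambda(g,\theta)=-1+\max_{z\in\cZ}\re z .
\]

\begin{theorem}\label{T3}
Fix any $g,\theta>0$, and let $\phi$ be given by (\ref{erf}). Then
$\Lambda(g,\theta)<0$.

\noindent(i) Let $b=0$. W.h.p., the network has exactly one equilibrium $h^*$,
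every solution converges to it, and all solutions have the same exponent
$\lambda_1$. As $\eps\to0$, the spectrum of $J\phi'(h^*)$ converges in
probability to $\cZ$ in the Hausdorff metric, and
\[
\lambda_1\to\Lambda(g,\theta)\quad\text{in probability.}
\]

\noindent(ii) Fix $l$. Let $I=0$, and let $\eta$ be $\sigma$ times a standard
white noise in time with values in $\cD_l$. There is $\sigma_0>0$, independent of
$\eps$, with the following property. If $0\le\sigma\le\sigma_0$, then w.h.p., for
almost every noise path, every solution has $\lambda_1<0$.
\end{theorem}

\subsection{The critical phase}

\begin{theorem}\label{T4}
Let $g^2=\kappa\ln\theta^{-2}$ and let $\theta\to0$.

\noindent(i) If $0<\kappa<1$ is fixed, then $\Lambda(g,\theta)\to\kappa-1$.

\noindent(ii) For every $\kappa_0>1$, uniformly in $\kappa\ge\kappa_0$,
\[
\Lambda(g,\theta)\sim-\frac{\pi^2}{\ln^2\theta}.
\]
\end{theorem}

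\subsection{Discussion}

A weak stimulus is amplified as it travels from coarse to fine scales. For
$\kappa>1$ it reaches order one, and saturation lowers the gain until the
amplification is just sufficient. This feedback acts with a delay of order
$\ln\theta^{-2}$, which accounts for the slow modes. The leading term in Theorem
\ref{T4}(ii) does not depend on $g$, on $p$, or on the shape of the weights.
Above the threshold, the gain needs no tuning.

Our results are asymptotic, and we give no rate in $\eps$. They do not cover
spatially white noise. Theorems \ref{T3} and \ref{T4} use the particular form
(\ref{erf}). We leave two problems open.

\begin{problem}
Does the global convergence in Theorem \ref{T3} hold for
$\phi=g(\theta+\tanh)$? Can another activation produce the low-dimensional chaos
that Theorem \ref{T2} still permits?
\end{problem}

\begin{problem}
Describe the network when $g$ grows as $\eps\to0$. The toy model with a fixed
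unnormalized coupling corresponds to $g\asymp\eps^{-1/2}$.
\end{problem}

\section{Appendix A}

We use three standard facts; see \cite{Ledoux,V}.
\begin{itemize}
\item[(G1)] A $d\times d'$ matrix $G$ of independent standard Gaussian variables
satisfies $\E\|G\|\le\sqrt d+\sqrt{d'}$.
\item[(G2)] Let $Z$ be a Gaussian vector in a Hilbert space whose covariance
operator has norm at most $s^2$. If $\Theta$ is a $1$-Lipschitz function of $Z$,
then $\operatorname{Var}\Theta\le s^2$ and
$\mathbb P(\Theta>\E\Theta+\delta)\le e^{-\delta^2/2s^2}$.
\item[(G3)] For $\delta\le1$, the unit ball of $\R^d$ has a $\delta$-net with at
most $(3/\delta)^d$ points.
\end{itemize}

\subsection{Operator norms}

Both $A$ and $B^*$ are triangular: $P_lA=P_lAP_l$ and $P_lB^*=P_lB^*P_l$.

\begin{lemma}\label{norms}
Almost surely, the series defining $A$ and $B$ converge in operator norm, so $J$
is compact. Moreover $\|\Pi_0A\|+\|B\Pi_0\|=o(1)$, and for $u\le u'$,
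\[
\|(\Pi_{u'}-\Pi_u)A\|^2+\|B(\Pi_{u'}-\Pi_u)\|^2\le14(u'-u)+o(1).
\]
\end{lemma}

\begin{proof}
Put $\Xi_n=\|Q_nJP_n\|^2+\|P_{n-1}JQ_n\|^2$. The ranges of the $Q_n$ are
orthogonal. Hence, if $Q$ is the sum of the $Q_n$ over a set of levels, then
$\|QA\|^2+\|BQ\|^2$ is at most the sum of the $\Xi_n$ over that set. The $\Xi_n$
are independent. Since $p^n\le2d_n$, (G1) and (G2) give $\E\Xi_n\le14w_n$ and
$\E\Xi_n^2\le Cw_n^2$. So $\sum\Xi_n<\infty$ almost surely, and
$\sum\operatorname{Var}\Xi_n\le C\eps$. Kolmogorov's maximal inequality gives
$\sup_l|\sum_{n\le l}(\Xi_n-\E\Xi_n)|=o(1)$, and the claims follow.
\end{proof}

From now on we work on the event $\|A\|,\|B\|\le4$, which holds w.h.p.

\subsection{A uniform Gaussian coupling}

We regard $\Zp$ as a probability space. Let $\cF_u$ be the $\sigma$-algebra for
which $\Pi_u$ is the conditional expectation. In the next statement $J$ is frozen.
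The expectations and $L^2$-norms refer to $\Zp$ times an auxiliary probability
space.

\begin{lemma}\label{gauss}
For all $f_1,f_2,f_3\in H$ and $u\in[0,1]$, there are centered Gaussian variables
$U=(U_1,U_2)$, $V=(V_1,V_2)$, $W$ and a $\sigma$-algebra $\cG\supset\cF_u$ on such
a product space, with the following properties for $i,j\in\{1,2\}$.

\noindent(a) $\|\Pi_uAf_i-U_i\|+\|(1-\Pi_u)Af_i-V_i\|\le o(1)\|f_i\|$, and
$\|(1-\Pi_u)B^*f_3-W\|\le o(1)\|f_3\|$.

\noindent(b) $\E[\,\cdot\mid\cG]=\Pi_u$ on $H$. The vector $U$ is
$\cG$-measurable and independent of $\cF_0$. The three objects $\cG$, $V$, $W$
are independent.

\noindent(c) $\E U_iU_j=[f_i,f_j]_u$, $\E V_iV_j=[f_i,f_j]_1-[f_i,f_j]_u$, and
$\|W\|\le\|f_3\|$.
\end{lemma}

\begin{proof}
By homogeneity we may take the $f_i$ in the unit ball. It suffices to obtain, for
each fixed integer $K$, errors at most $CK^{-1/2}+o(1)$ with $C$ absolute.

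\emph{Step 1: freezing the coarse variables.} For $0\le j<K$ put
$\Delta_j=\Pi_{(j+1)/K}-\Pi_{j/K}$ and
\[
Z_j=\big(\Delta_jJ\Pi_{j/K}f_1,\ \Delta_jJ\Pi_{j/K}f_2,\ \Delta_jJ^*\Pi_{j/K}f_3\big).
\]
By triangularity, $\Delta_jAf_1$ differs from the first component of $Z_j$ by
$\Delta_jA\Delta_jf_1$. These differences are orthogonal for different $j$. By
Lemma \ref{norms}, their squared norms add up to at most $14/K+o(1)$. The same
holds for $Af_2$ and $B^*f_3$.

\emph{Step 2: one block.} Fix $j$ and put $a=l(j/K)$. The field $Z_j$ depends only
on the projections of the $f_i$ onto $\cD_a$, so in this step we take
$f_i\in\cD_a$. Let $S_j$ be the block-diagonal $3\times3$ matrix formed by the
Gram matrix of $(f_1,f_2)$ and the number $\|f_3\|^2$. For a ball $\mathcal B$ of
radius $p^{-a}$, let $\nu_{\mathcal B}$ be the law of $Z_j(x)$ with $x$ uniform in
$\mathcal B$. Set
\[
\Theta(f_1,f_2,f_3)^2=p^{-a}\sum_{\mathcal B}
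\cW_2\big(\nu_{\mathcal B},N(0,S_j/K)\big)^2 .
\]
We claim that the supremum of $\Theta$ over the three unit balls is $o(1)$.

First fix the $f_i$ and let $J$ be random. The coefficients of $Z_j$ in the basis
$(e_i)$ are independent Gaussian vectors. At a level $n$ of the block they have
covariance $(w_n/d_n)S_j$. Since $n>a$, the covariance operator of $Z_j$ on $H^3$
has norm at most $2\eps p^{-a}$. Moreover $\E\nu_{\mathcal B}=N(0,\bar wS_j)$,
where $\bar w\to1/K$ is the total weight of the block.

The integral of a $1$-Lipschitz function against $\nu_{\mathcal B}$ is a
$p^{a/2}$-Lipschitz function of $Z_j$. By (G2), its variance is at most $2\eps$.
Also, the fourth moment of $\nu_{\mathcal B}$ has bounded expectation. So, along
any sequence with $\eps\to0$ and $S_j$ convergent,
$\cW_2(\nu_{\mathcal B},N(0,S_j/K))$ tends to zero in probability and in mean
square. The matrices $S_j$ range over a compact set. Hence $\E\Theta\to0$
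uniformly in the $f_i$.

By the triangle inequality for $\cW_2$, $\Theta$ is a $1$-Lipschitz function of
$Z_j\in H^3$. By (G2) and (G3), the probability that $\Theta>\E\Theta+\delta$
somewhere on a product of three $\delta$-nets is at most
\[
\exp\Big(p^a\Big[3\ln\frac3\delta-\frac{\delta^2}{4\eps}\Big]\Big)\to0 .
\]
Finally, $\Theta$ is Lipschitz in the $f_i$ with an absolute constant. Indeed
$\|J\|\le8$, and $N(0,S_j)$ is the law of
$(\langle G,f_1\rangle,\langle G,f_2\rangle,\langle G',f_3\rangle)$ for
independent standard Gaussian vectors $G,G'$ in $\cD_a$. This proves the claim.

\emph{Step 3: gluing the blocks.} Take independent auxiliary uniform variables
$\upsilon_j$. On each ball $\mathcal B$, use $\upsilon_j$ to realize an optimal
coupling of $Z_j$ with a vector $Y_j$ of law $N(0,S_j/K)$. Then
$\|Z_j-Y_j\|=o(1)$. Put
$\cG_j=\cF_{j/K}\vee\sigma(\upsilon_0,\dots,\upsilon_{j-1})$. The vector $Y_j$ is
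$\cG_{j+1}$-measurable and independent of $\cG_j$.

Choose $k<K$ with $k/K\le u\le(k+1)/K$. Let $U$ consist of the first two
components of $\sum_{j<k}Y_j$. Let $(V,W)=\sum_{j>k}Y_j$ and $\cG=\cF_u\vee\cG_k$.
Then (b) holds. By Lemma \ref{norms}, omitting the block $k$ and the levels up to
$m$ costs $CK^{-1/2}+o(1)$. Together with Step 1, this gives (a).

The Gram matrix of $(\Pi_uf_1,\Pi_uf_2)$ is nondecreasing in $u$. Hence the
covariances required in (c) exceed those of $U$ and $V$ by positive semidefinite
matrices of trace at most $4/K$. We add independent Gaussian vectors with these
covariances to $U$ and $V$, and adjoin the first of them to $\cG$.
\end{proof}

\section{Appendix B}

\subsection{Two weighted norms}

Fix an integer $M$. Put $\mathsf P_0=0$, and $\mathsf P_i=\Pi_{i/M}$ for
$1\le i\le M$. Let $\mathsf Q_i=\mathsf P_{i+1}-\mathsf P_i$. By Lemma
\ref{norms}, w.h.p.\ $\|\mathsf Q_iA\|,\|B\mathsf Q_i\|\le4M^{-1/2}$ for all $i$.
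We work on this event. Define
\[
N_-(\varphi)^2=\sum_{i=1}^M4^{-i}\|\mathsf P_i\varphi\|^2,\qquad
N_+(\varphi)^2=\sum_{i=0}^{M-1}4^{i}\|(1-\mathsf P_i)\varphi\|^2 .
\]
Then $2^{-M}\|\varphi\|\le N_-(\varphi)\le\|\varphi\|\le N_+(\varphi)\le2^M\|\varphi\|$.
Triangularity gives
\[
\|\mathsf P_iA\varphi\|\le4M^{-1/2}\sum_{k\le i}\|\mathsf P_k\varphi\|,\qquad
\|(1-\mathsf P_i)B\varphi\|\le\sum_{k\ge i}\|B\mathsf Q_k\varphi\| .
\]
By Young's inequality for convolution with $(2^{-k})_{k\ge0}$,
\begin{equation}
N_-(A\varphi)\le8M^{-1/2}N_-(\varphi),\qquad
N_+(B\varphi)\le2\Big(\sum_k4^k\|B\mathsf Q_k\varphi\|^2\Big)^{1/2}. \label{young}
\end{equation}
In Appendices B and C, a constant $C$ depends only on $L$, and $C_M$ depends also
on $M$.

\subsection{Nonlinear functions of a state}

A \emph{state} is a function $h$ together with a decomposition $h=b+Af+\alpha$,
where $b\in\cD_m$, $\|f\|\le L$ and $\alpha\in H$. Given a state, put
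$\cE=\|\alpha\|^{1/2}+o(1)$, and define the linear map
\begin{equation}
\psi(v)=\phi'(h)v-\langle Af,v\rangle\,\phi''(h). \label{wick}
\end{equation}
If $\alpha=0$ and $(Af,v)$ were exactly Gaussian and independent of $b$, this would
be the Wick product of $\phi'(h)$ and $v$.

\begin{lemma}\label{state}
Let $h$ be a state, and let $v=A\varphi+\beta$ with $\varphi,\beta\in H$. Apply
Lemma \ref{gauss} with $f_1=f$ and $f_2=\varphi$. Put $\tilde h=b+U_1+V_1$ and
$\phi_j=\E[\phi^{(j)}(\tilde h)\mid\cG]$. Then, for $j=0,1,2$,
\begin{align}
\|\Pi_u\phi^{(j)}(h)-\phi_j\|&\le L\|\alpha\|+o(1),\label{B1}\\
\|\Pi_u\psi(v)-\phi_1U_2+[f,\varphi]_u\phi_2\|&\le C\|\beta\|+C\cE\|\varphi\|,\label{B2}\\
N_+(B\phi^{(j)}(h))&\le8LM^{-1/2}N_+(\alpha)+o(1),\label{B3}\\
N_+(B\psi(v))&\le8LM^{-1/2}N_+(\beta)+C_M\cE(\|\varphi\|+\|\beta\|).\label{B4}
\end{align}
\end{lemma}

\begin{proof}
We have $\|h-\tilde h\|\le\|\alpha\|+o(1)$, which gives (\ref{B1}). The functions
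$\phi^{(j)}$, $j\le2$, are bounded and Lipschitz. So H\"older's inequality shows
that, for any $h_1,h_2$ and any $Y$ that is Gaussian or constant,
\begin{equation}
\|(\phi^{(j)}(h_1)-\phi^{(j)}(h_2))Y\|\le C\|h_1-h_2\|^{1/2}\|Y\|. \label{holder}
\end{equation}
Hence $\psi(v)$ is within $C\|\beta\|+C\cE\|\varphi\|$ of
$\phi'(\tilde h)(U_2+V_2)-[f,\varphi]_1\phi''(\tilde h)$. Gaussian integration by
parts gives
\[
\E[\phi'(\tilde h)V_2\mid\cG]=\big([f,\varphi]_1-[f,\varphi]_u\big)\phi_2 ,
\]
and (\ref{B2}) follows.

For the last two bounds, let $u=k/M$ and $u'\in\{u,u+1/M\}$. Apply Lemma
\ref{gauss} at depth $u'$, with an arbitrary unit vector $f_3$. The centered
variable $W$ is independent of $\cG$ and $V$. Therefore
\[
\big\langle(1-\Pi_{u'})B^*f_3,\ \phi^{(j)}(b+Af+\Pi_u\alpha)\big\rangle
=\E\big[W\phi^{(j)}(\tilde h+\Pi_u\alpha)\big]+o(1)=o(1).
\]
Take the supremum over $f_3$, and subtract the two choices of $u'$. For $k=0$ use
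also $\|B\Pi_0\|=o(1)$. We obtain
$\|B\mathsf Q_k\phi^{(j)}(b+Af+\Pi_u\alpha)\|=o(1)$, and so
\[
\|B\mathsf Q_k\phi^{(j)}(h)\|\le4LM^{-1/2}\|(1-\mathsf P_k)\alpha\|+o(1).
\]
Now (\ref{young}) gives (\ref{B3}).

Next put $\tilde\psi=\psi(v)-\phi'(h)(1-\Pi_u)\beta$. Use (\ref{holder}) with
$Y=W$. Up to $C\cE(\|\varphi\|+\|\beta\|)$, the number
$\langle(1-\Pi_{u'})B^*f_3,\tilde\psi\rangle$ equals
\[
\E\Big[W\Big(\phi'(\tilde h)(U_2+V_2+\Pi_u\beta)
-\langle Af,v\rangle\phi''(\tilde h)\Big)\Big]=0 .
\]
As before, this yields
\[
\|B\mathsf Q_k\psi(v)\|\le4LM^{-1/2}\|(1-\mathsf P_k)\beta\|+C\cE(\|\varphi\|+\|\beta\|),
\]
and (\ref{young}) gives (\ref{B4}).
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

By (\ref{mild}), $h(t)=b(t)+Af(t)+\alpha(t)$ is a state, with
\[
\alpha(t)=e^{-t}h(0)+\int_0^te^{s-t}B\phi(h(s))\,ds .
\]
Choose $M$ with $8LM^{-1/2}\le1/2$. Then (\ref{B3}) and Gronwall's inequality give
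\begin{equation}
\|\alpha(t)\|\le N_+(\alpha(t))\le Ce^{-t/2}\|h(0)\|+o(1). \label{transient}
\end{equation}
Apply Lemma \ref{gauss} with $f_1=f(t)$ and $f_2=f(s)$. Since
$\Pi_u(h-b)=\Pi_uAf+\Pi_u\alpha$, part (i) follows.

As in (\ref{B1}), $\Pi_u\phi(h(t))$ is within $L\|\alpha(t)\|+o(1)$ of
$\E[\phi(b(t)+U_1+V_1)\mid\cG]$, and similarly at time $s$. Let $V'$ be an
independent copy of $V$. The inner product of the two conditional expectations is
\[
\E\big[\phi(b(t)+U_1+V_1)\,\phi(b(s)+U_2+V_2')\big].
\]
This equals $\mathcal C_u(t,s)$, because $(U,V,V')$ is independent of $\cF_0$.
Thus
\begin{equation}
\big|\langle\Pi_u\phi(h(t)),\Pi_u\phi(h(s))\rangle-\mathcal C_u(t,s)\big|
\le\mathrm{err}. \label{closure}
\end{equation}
Since $(\partial_t+1)f=\phi(h)$, integrating (\ref{closure}) in the depth gives
(ii). \qed

\section{Appendix C}

\subsection{The linearization is small up to rank one}

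For a state $h$ put $\cN v=J\psi(v)$. By (\ref{wick}),
\begin{equation}
J\phi'(h)v=\cN v+\langle Af,v\rangle\,J\phi''(h). \label{rankone}
\end{equation}

\begin{lemma}\label{small}
For every $\vartheta>0$ there are $\delta,C_\vartheta>0$, depending only on $L$
and $\vartheta$, such that w.h.p.\ the following holds. There is a Hilbert norm
$\tn{\cdot}$ on $H$ with $C_\vartheta^{-1}\|v\|\le\tn v\le C_\vartheta\|v\|$, and
$\tn{\cN v}\le\vartheta\tn v$ for all $v$ and all states with
$\|\alpha\|\le\delta$.
\end{lemma}

\begin{proof}
Define
\[
\tn v^2=\min\{N_-(\varphi)^2+MN_+(\beta)^2:\ A\varphi+\beta=v\}.
\]
This is a quotient of a Hilbert norm on $H\oplus H$. It is equivalent to
$\|\cdot\|$ with constants $C_M$. Take the minimizing pair. Since
$|[f,\varphi]_u|\le L\|U_2\|$, the bound (\ref{B2}) gives
\[
\|\Pi_u\psi(v)\|\le C\|\Pi_uA\varphi\|+C\|\beta\|+C\cE\|\varphi\| .
\]
By (\ref{young}),
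$N_-(\psi(v))\le CM^{-1/2}N_-(\varphi)+CN_+(\beta)+C\cE\|\varphi\|$. Now
$\cN v=A\psi(v)+B\psi(v)$, so (\ref{B4}) yields
\[
\tn{\cN v}\le N_-(\psi(v))+M^{1/2}N_+(B\psi(v))\le(CM^{-1/2}+C_M\cE)\tn v .
\]
Choose $M$ large, and then $\delta$ small.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

By (\ref{transient}), w.h.p.\ every solution has $\|\alpha(t)\|\le\delta$ for all
large $t$. We measure volumes with the norm $\tn{\cdot}$, which does not change
$\Sigma_k$. By Liouville's formula, the logarithmic derivative of the volume
spanned by $k$ independent solutions of (\ref{tangent}) is the trace of the
compression of $-1+J\phi'(h(t))$ to their span. By (\ref{rankone}) and Lemma
\ref{small}, this trace is at most $-k+\vartheta k$ plus the norm of the rank-one
term. That norm is at most $32L^2C_\vartheta^2$. \qed

\section{Appendix D}

From now on $\phi$ is given by (\ref{erf}). For a standard Gaussian variable $G$
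we have $\int_0^ze^{-y^2/2}dy=\sqrt{\pi/2}\,\E\operatorname{sign}(z+G)$. So the
arcsine formula for Gaussian signs gives, for a centered Gaussian vector
$(Z,Z')$,
\begin{equation}
\E\phi(Z)\phi(Z')=F\bigg(\frac{\E ZZ'}{\sqrt{(1+\E Z^2)(1+\E Z'^2)}}\bigg).
\label{arcsine}
\end{equation}

\subsection{A Hardy inequality}

Put $\omega(r)=1/(r(1-r))$. Let $y$ be a Lipschitz function on $[0,1]$ that
vanishes at both ends. For $\Phi=\omega^{-1}$ or $\Phi=\omega^{-1/2}$, integration
by parts gives $\int|y'|^2+\int(\Phi''/\Phi)|y|^2=\int|y'-y\Phi'/\Phi|^2$. Thus
\begin{equation}
\int_0^1|y'|^2\ge2\int_0^1\omega|y|^2,\qquad
\int_0^1\Big(|y'|^2-\frac{\omega^2}4|y|^2\Big)
=\int_0^1\Big|y'-\frac{(1-2r)\omega}2\,y\Big|^2 . \label{hardy}
\end{equation}
Averaging the two lower bounds, and using
$\omega+\omega^2/8\ge2^{-1/2}\omega^{3/2}$, we get
$\int|y'|^2\ge2^{-1/2}\int\omega^{3/2}|y|^2$. On the other hand,
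$r/(1+r)^3\le4/27$, so
\[
\frac{F(1)F''(r)}{F(r)^2}\le\frac{\pi}{2r(1-r^2)^{3/2}}\le\frac\pi{\sqrt{27}}\,\omega^{3/2}.
\]
Since $\pi\sqrt{2/27}<9/10$, we conclude that, for all $g$ and $\theta$,
\begin{equation}
\int_0^1\frac{F''}{F^2}|y|^2\le\frac9{10F(1)}\int_0^1|y'|^2 . \label{poincare}
\end{equation}

\subsection{A Lyapunov functional for the mean-field equation}

An \emph{entire solution} is a continuous function $c_u(t,s)$ on
$[0,1]\times\R^2$ with the following properties. Each $c_u$ is a positive
semidefinite kernel, $c_u(t,t)\le c_1(t,t)$, and
\begin{equation}
c_u(t,s)=\int_0^u\!\int_{-\infty}^t\!\int_{-\infty}^s
e^{t'-t+s'-s}F(r_{u'}(t',s'))\,ds'\,dt'\,du' , \label{entire}
\end{equation}
where
\[
r_u(t,s)=\frac{c_u(t,s)}{a(t)a(s)},\qquad a(t)=\sqrt{1+c_1(t,t)} .
\]
Entire solutions are uniformly bounded and uniformly Lipschitz, and $|r_u|$ stays
away from $1$. They form a set that is invariant under time shifts and compact for
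locally uniform convergence.

Exactly one entire solution is independent of time. Indeed, such a solution
satisfies $\partial_ur=(1-r_1)F(r)$ with $r_0=0$, which forces $r_1=R$ by
(\ref{R}). We denote it by $c_u^*=r_u^*/(1-R)$.

\begin{proposition}\label{liouville}
For all $g,\theta>0$, the only entire solution is $c^*$.
\end{proposition}

\begin{proof}
\emph{Step 1: a Hilbert space picture.} The Taylor coefficients of $F$ are
nonnegative, so the kernel $F(r_u(t,s))$ is positive semidefinite. By
(\ref{entire}), its derivatives $\partial_t$, $\partial_s$ and
$\partial_t\partial_s$ are continuous. Hence it equals
$\langle\Psi_u(t),\Psi_u(s)\rangle$ for a $C^1$ curve $\Psi_u$ in a Hilbert space.
Put
\[
X_u(t)=\frac1{a(t)}\int_{-\infty}^te^{t'-t}\Psi_u(t')\,dt',\qquad \nu(t)=\frac1{a(t)} .
\]
Then $\partial_ur_u(t,s)=\langle X_u(t),X_u(s)\rangle$. Also
$\|X_u\|\ge g\theta/a>0$, since $F(r_u)-g^2\theta^2$ is positive semidefinite. All
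inner products below are continuous in $u$.

In this proof a dot denotes the derivation $a(t)\,d/dt$. With $\mu=a+da/dt$,
\[
\dot X_u=\Psi_u-\mu X_u,\qquad \dot\nu=1-\mu\nu .
\]
At a fixed time $t$, define the functions of $u$
\[
r=r_u(t,t)=\int_0^u\|X\|^2,\qquad Y=\int_0^u\langle X,\dot X\rangle,\qquad
\mathcal K=\int_0^u\|\dot X\|^2,
\]
and put $G=\mathcal K+2\mu Y$. We write $F,F',F''$ for the values at $r$.
Differentiating the kernel gives
\[
\|\Psi\|^2=F,\qquad\langle\Psi,\dot\Psi\rangle=F'Y,\qquad
\|\dot\Psi\|^2=F'\mathcal K+F''Y^2 .
\]
Consequently,
\begin{equation}
\|\dot\Psi+\mu\Psi\|^2=\mu^2F+F'G+F''Y^2,\qquad
\partial_uG=F-\mu^2\|X\|^2 . \label{identities}
\end{equation}

\emph{Step 2: the functional.} Define
\[
\mathcal A(t)=\int_0^1\frac{\langle X_u,\Psi_u\rangle}{\|\Psi_u\|^2}\,du
+\int_0^{\nu}\frac{dy}{F(1-y^2)} .
\]
Let $\mathcal R$ be the orthogonal reflection in the hyperplane $\Psi^\perp$. The
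derivative of $\Psi/\|\Psi\|^2$ is $\mathcal R\dot\Psi/F$, and
$\mathcal R\Psi=-\Psi$. We use the Cauchy--Schwarz inequality, the bound
$2-2y\ge1-y^2$, and then (\ref{identities}):
\begin{align*}
2\Big(\frac{\langle X,\Psi\rangle}{\|\Psi\|^2}\Big)^{\textstyle\cdot}
&=2+\frac{2\langle X,\mathcal R(\dot\Psi+\mu\Psi)\rangle}F
\ge1-\frac{\|X\|^2\|\dot\Psi+\mu\Psi\|^2}{F^2}\\
&=\partial_u\Big(\frac GF\Big)-\frac{F''Y^2}{F^2}\,\partial_ur .
\end{align*}
At $u=1$ we have $r_1=1-\nu^2$ and $Y_1=-\nu\dot\nu$. Hence
$G_1=\mathcal K_1-2\dot\nu+2\dot\nu^2$. Integrate in $u$. The term $-2\dot\nu$
cancels against the derivative of the second part of $\mathcal A$, and we obtain
\[
2\dot{\mathcal A}\ge\frac{\mathcal K_1+2\dot\nu^2}{F(r_1)}
-\int_0^{r_1}\frac{F''}{F^2}\,Y^2\,dr .
\]
Here $Y$ is regarded as a function of $r\in[0,r_1]$. Extend it linearly to
$[r_1,1]$, with $Y(1)=0$. Then
\[
\int_0^1\Big(\frac{dY}{dr}\Big)^2dr
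=\int_0^1\frac{\langle X,\dot X\rangle^2}{\|X\|^2}\,du+\frac{Y_1^2}{\nu^2}
\le\mathcal K_1+\dot\nu^2 .
\]
By (\ref{poincare}) and $F(r_1)\le F(1)$,
\begin{equation}
\dot{\mathcal A}\ge\frac{\mathcal K_1+\dot\nu^2}{20F(1)} . \label{dissipation}
\end{equation}

\emph{Step 3: conclusion.} If $\mathcal A$ is constant, then (\ref{dissipation})
shows that $X_u$ and $a$ are constant, so $c=c^*$. In general, $\mathcal A(t)$ is
nondecreasing. It is a continuous functional of the shifted solution, because
\[
\langle X_u(t),\Psi_u(t)\rangle=\frac1{a(t)}\int_{-\infty}^te^{t'-t}F(r_u(t',t))\,dt' .
\]
So every limit of shifts of $c$, as the shift tends to $+\infty$ or to $-\infty$,
has constant $\mathcal A$, and therefore equals $c^*$. Hence $\mathcal A$ has the
same limit at both ends. It is constant, and $c=c^*$.
\end{proof}

\section{Appendix E}

\subsection{The zeros of $D$}

\begin{lemma}\label{zeros}
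If $D(\zeta)=0$ and $\lambda=1/\zeta-1$, then $\lambda\ne0$ and
$\re\lambda\le-|\lambda|^2/10$. In particular $\Lambda(g,\theta)<0$.
\end{lemma}

\begin{proof}
Put $\tilde F(r)=F(\min(r,R))$ and
$Y(r)=\tilde F(r)^\zeta\int_0^r\tilde F^{-\zeta}$. Then $Y\not\equiv0$, $Y(0)=0$
and $Y(1)=D(\zeta)=0$. Moreover
\[
\lambda Y'+\tilde F\,(Y/\tilde F)'=1/\zeta .
\]
Multiply by the complex conjugate of $(Y/\tilde F)'$ and integrate over $[0,1]$.
With $y=Y\tilde F^{-1/2}$ and $k=\tilde F'/(2\tilde F)$, the result is
\[
\lambda\int(y'+ky)\overline{(y'-ky)}=-\int|y'-ky|^2\ne0 .
\]
Hence $\lambda\ne0$, and
\begin{equation}
-\re\frac1\lambda=\frac{\int(|y'|^2-k^2|y|^2)}{\int|y'-ky|^2}. \label{quotient}
\end{equation}
Put $k_1=\omega/2$ and $k_0=(1-2r)k_1$. We have $0\le k\le1/(2r\sqrt{1-r^2})$, so
$k^2\le k_1^2(1-r)/(1+r)$. It follows that $k_1^2-k^2\ge r^2k_1^2$ and
$k_1^2-k^2\ge(k_1-k)^2$. Therefore
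\[
|k-k_0|\le(k_1-k)+2rk_1\le3(k_1^2-k^2)^{1/2}.
\]
By (\ref{hardy}), the numerator in (\ref{quotient}) equals $I_1^2+I_2^2$, where
\[
I_1^2=\int|y'-k_0y|^2,\qquad I_2^2=\int(k_1^2-k^2)|y|^2 .
\]
The denominator is at most $(I_1+3I_2)^2\le10(I_1^2+I_2^2)$. This proves the
inequality. The last claim follows because $\cZ$ is compact.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}

In this subsection all limits are taken as $\theta\to0$. Put
\[
\ell=\ln\theta^{-2},\qquad\Gamma=\theta^2+\arcsin R,\qquad T=\ell+\ln\Gamma .
\]
Substitute $\theta^2+\arcsin r=\Gamma e^{-s}$ in (\ref{R}) and (\ref{D}). With
$\chi(s)=\cos(\Gamma e^{-s}-\theta^2)$, we get
\[
\int_0^T\chi(s)\,ds=\kappa\ell(1-R),\qquad
D(1+\xi)=1-R+\Gamma\int_0^Te^{\xi s}\chi(s)\,ds .
\]
Here $R\le\Gamma\le3$ and $0\le1-\chi(s)\le\Gamma^2e^{-2s}/2$. Hence
\begin{equation}
T=\ell+\ln\Gamma=\kappa\ell(1-R)+O(1). \label{T}
\end{equation}

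(i) Let $\kappa<1$. By (\ref{T}), $\Gamma\to0$, $R\to0$ and $T/\ell\to\kappa$. So
$\xi_0=-T^{-1}\ln\Gamma$ tends to $1/\kappa-1>0$. For a small fixed $\delta>0$ and
$\re\xi\le\xi_0-\delta$,
\[
|D(1+\xi)-1|\le R+Te^{-\delta T}\to0 .
\]
Thus all zeros satisfy $\re\zeta\ge1/\kappa-o(1)$, and
$\limsup\Lambda\le\kappa-1$. On the other hand, locally uniformly in
$y\in\mathbb C$,
\[
D(1+\xi_0+y/T)\to1+\frac{e^y}{1/\kappa-1}.
\]
The limit has zeros. By Hurwitz's theorem, $D$ has zeros tending to $1/\kappa$.
This proves (i).

(ii) Let $\kappa\ge\kappa_0>1$. All estimates below are uniform in $\kappa$. By
(\ref{T}), $R\ge1-1/\kappa_0-o(1)$. So $\Gamma$ is bounded below, and
$T=\ell+O(1)$. Write
\[
\frac{D(1+\xi)}\Gamma=\frac{e^{\xi T}-1}\xi+E(\xi),\qquad
E(\xi)=\frac{1-R}\Gamma-\int_0^T(1-\chi(s))e^{\xi s}\,ds .
\]
The function $E$ is analytic and uniformly bounded on $|\xi|\le1$, and $E(0)$ is
real. Hence $D(1+y/T)/(\Gamma T)\to(e^y-1)/y$ locally uniformly. By Hurwitz's
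theorem, the zeros with $\xi=O(1/T)$ have the form $\xi=(2\pi in+o(1))/T$ with
$n\in\mathbb Z\setminus\{0\}$, and every such $n$ occurs.

These zeros satisfy $e^{\xi T}=1-\xi E(\xi)$. Taking logarithms of the moduli
gives $T\re\xi=-E(0)\re\xi+O(T^{-2})$, so $\re\xi=O(T^{-3})$. For
$\lambda=-\xi/(1+\xi)$ we obtain
\[
\re\lambda=-\re\xi+\re(\xi^2)+O(T^{-3})=-\frac{4\pi^2n^2+o(1)}{T^2}.
\]
By Lemma \ref{zeros}, every zero with $\re\lambda\ge-40/T^2$ has
$|\lambda|\le20/T$, so it is one of those just found. Since $4\pi^2<40$, we
conclude that $\Lambda\sim-4\pi^2/T^2\sim-\pi^2/\ln^2\theta$. \qed

\section{Appendix F}

\subsection{Approximate equilibria}

A \emph{$\delta$-equilibrium} is a state $h=Af+\alpha$, with no term $b$, such that
\[
\|\alpha\|+\|\phi(h)-f\|+\sup_u\big|[f,f]_u-c_u^*\big|\le\delta .
\]
For a solution we always take $f=f(t)$, and we absorb $b(t)$ into $\alpha$.

\begin{lemma}\label{approach}
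For every $\delta>0$ there is $\delta'>0$ such that w.h.p.\ the following holds
for every solution. If $t$ is large enough, depending on $\|h(0)\|$, and
$\|b\|\le\delta'$ on $[t-1/\delta',t+1/\delta']$, then $h(t)$ is a
$\delta$-equilibrium.
\end{lemma}

\begin{proof}
We show that the conclusion holds, for some $\delta'$, whenever $1/t$,
$e^{-t/2}\|h(0)\|$ and the $o(1)$ terms in (\ref{transient}) and (\ref{closure})
are at most $\delta'$. Suppose not, and take a sequence of counterexamples, at
times $t_n$, with $\delta'\to0$.

The functions $c_u(t_n+t,t_n+s)$ are uniformly bounded and uniformly Lipschitz.
By (\ref{closure}), (\ref{arcsine}) and dominated convergence, each subsequential
limit is an entire solution. By Proposition \ref{liouville}, they converge to
$c^*$ locally uniformly. Now (\ref{closure}) with $u=1$ gives
\[
\langle\phi(h(t_n+t)),\phi(h(t_n+s))\rangle\to F(R)\quad\text{for all }t,s .
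\]
Hence $\|\phi(h(t_n+t))-\phi(h(t_n))\|\to0$ for every $t$, and so
$\|f(t_n)-\phi(h(t_n))\|\to0$. Together with (\ref{transient}), this is a
contradiction.
\end{proof}

\subsection{The spectrum at an approximate equilibrium}

\begin{lemma}\label{spectrum}
For every $\gamma>0$ there are $\delta,C>0$ such that w.h.p.\ the following holds
for every $\delta$-equilibrium $h$. The spectrum of $\cL=J\phi'(h)$ is within
Hausdorff distance $\gamma$ of $\cZ$, and $\|(z-\cL)^{-1}\|\le C$ whenever
$\operatorname{dist}(z,\cZ)\ge\gamma$.
\end{lemma}

\begin{proof}
We complexify $H$, extend $\langle\cdot,\cdot\rangle$ and $[\cdot,\cdot]_u$
bilinearly, and apply Lemma \ref{state} to real and imaginary parts. We write
$\approx$ for equality up to $C_\gamma(\delta^{1/2}+o(1))$.

Apply Lemma \ref{small} with $\vartheta=\gamma/4$. For $|\zeta|\le2/\gamma$ we
have $\|(1-\zeta\cN)^{-1}\|\le C_\gamma$. Put
\[
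v=\zeta(1-\zeta\cN)^{-1}J\phi''(h),\qquad D_h(\zeta)=1-\langle Af,v\rangle .
\]
The function $D_h$ is analytic. By (\ref{rankone}),
\[
1-\zeta\cL=(1-\zeta\cN)\big(1-\langle Af,\cdot\,\rangle v\big).
\]
So $1-\zeta\cL$ is invertible exactly when $D_h(\zeta)\ne0$, and its inverse then
has norm at most $C_\gamma(1+1/|D_h(\zeta)|)$. We claim that $D_h\approx D$ on the
disc $|\zeta|\le2/\gamma$.

We have $v=A\varphi+\beta$, where $\varphi=\zeta(\psi(v)+\phi''(h))$ and
$\beta=B\varphi$. Both have norm at most $C_\gamma$. Choose $M$ with
$8LM^{-1/2}\le\gamma/4$. By (\ref{B3}) and (\ref{B4}),
\[
N_+(\beta)\le\tfrac12N_+(\beta)+C_\gamma(\delta^{1/2}+o(1)),
\]
so $\beta\approx0$. Put $k(u)=[f,\varphi]_u$. By Lemma \ref{gauss},
$D_h(\zeta)\approx1-k(1)$.

Next use $f\approx\phi(h)$, (\ref{B1}), (\ref{B2}), and Gaussian integration by
parts in $U$:
\[
k'(u)=\langle\Pi_uf,\Pi_u\varphi\rangle
\approx\zeta\,\E\big[\phi_0(\phi_1U_2-k\phi_2+\phi_2)\big]
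=\zeta\big(k\,\E\phi_1^2+\E\phi_0\phi_2\big).
\]
Let $(Z,Z')$ be centered Gaussian, with variances $[f,f]_1$ and covariance
$[f,f]_u$. Then $\E\phi_1^2=\E\phi'(Z)\phi'(Z')$ is the derivative of
(\ref{arcsine}) with respect to $\E ZZ'$. Similarly,
$\E\phi_0\phi_2=\E\phi(Z)\phi''(Z')$ is twice its derivative with respect to
$\E Z'^2$. Therefore
\[
k'\approx\zeta(1-R)F'(r_u^*)(k-r_u^*),\qquad k(0)=0 .
\]
Take $r=r_u^*\in[0,R]$ as the variable, so that $dr=(1-R)F(r)\,du$. The function
$y=r-k$ satisfies $dy/dr\approx1+\zeta yF'/F$ and $y(0)=0$. Hence
\[
y(R)\approx\int_0^R\big(F(R)/F(r)\big)^\zeta dr,\qquad
D_h(\zeta)\approx1-R+y(R)\approx D(\zeta).
\]

On the set $\operatorname{dist}(z,\cZ)\ge\gamma$ we have $|z|\ge\gamma$, and
$|D(1/z)|$ is bounded below. For small $\delta$ this gives the resolvent bound.
By Rouch\'e's theorem, each of the finitely many points of $\cZ$ with
$|z|\ge\gamma$ is within $\gamma$ of an eigenvalue of $\cL$. The other points of
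$\cZ$ are within $\gamma$ of $0$, which lies in the spectrum because $\cL$ is
compact.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

We know from Lemma \ref{zeros} that $\Lambda<0$.

\emph{Step 1: contraction on a time window.} Fix $\lambda$ with
$\max(\Lambda,-1/2)<\lambda<0$. Apply Lemma \ref{spectrum} with
$\gamma=\lambda-\Lambda$, and recall that $\|\cL\|\le8L$. Integrating the
resolvent over the boundary of $\{|z|\le8L+1,\ \re z\le1+\lambda\}$ gives
\[
\|e^{t(\cL-1)}\|\le C_0e^{\lambda t},\qquad t\ge0,
\]
at every $\delta$-equilibrium. The constant $C_0$ does not change when $\delta$ is
decreased.

Suppose that $h(t)$ is a $\delta$-equilibrium for all $t\in[t_0,t_0+\tau]$. Since
$\partial_tf=\phi(h)-f$, we have $\|h(t)-h(t_0)\|\le(4\tau+2)\delta$ on this
window. Let $v$ solve (\ref{tangent}) with $\|v(t_0)\|=1$. Write
$v=A\varphi+\beta$, where
\[
(\partial_t+1)\varphi=\phi'(h)v,\qquad(\partial_t+1)\beta=B\phi'(h)v,
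\]
with $\varphi(t_0)=0$ and $\beta(t_0)=v(t_0)$. On the window, $\varphi$ and
$\beta$ are bounded by a constant $C_\tau$. Put $\cE=\delta^{1/2}+o(1)$. Use
(\ref{wick}), (\ref{B3}) and (\ref{B4}) with $8LM^{-1/2}\le1/2$. Gronwall's
inequality gives
\[
\|\beta(t)\|\le Ce^{-(t-t_0)/2}+C_\tau\cE .
\]
By Lemma \ref{gauss}, $A\varphi$ is within $o(1)\|\varphi\|$ of a Gaussian
variable. So (\ref{holder}) yields
\[
\|J(\phi'(h(t))-\phi'(h(t_0)))v(t)\|\le Ce^{-(t-t_0)/2}+C_\tau\cE .
\]
Now apply Duhamel's formula around the frozen operator $J\phi'(h(t_0))-1$. It
gives $\|v(t_0+\tau)\|\le C_1e^{\lambda\tau}+C_\tau\cE$, with $C_1$ independent
of $\tau$ and $\delta$. Choose $\tau$ large, and then $\delta$ small. Then
w.h.p., on every such window and for every solution of (\ref{tangent}),
\begin{equation}
\|v(t_0+\tau)\|\le\tfrac12\|v(t_0)\| . \label{half}
\end{equation}

\emph{Step 2: proof of (i).} The map $h\mapsto J\phi(h)$ is $C^1$ on $H$. Indeed,
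the self-adjoint multiplication operator $\phi'(h)$ depends strongly continuously
on $h$. Since $J$ is compact, the G\^ateaux derivative $J\phi'(h)$ is continuous
in norm.

Let $b=0$. By Lemma \ref{approach}, (\ref{half}) holds along every solution for
all large $t_0$. The velocity $\partial_th$ solves (\ref{tangent}), so it decays
exponentially, and $h(t)$ converges to an equilibrium. Applying (\ref{half}) to
constant solutions shows that every equilibrium is linearly stable, hence
asymptotically stable. The basins of attraction are therefore open and disjoint,
and they cover the connected space $H$. So there is exactly one equilibrium $h^*$.

For every $\delta>0$, w.h.p.\ $h^*$ is a $\delta$-equilibrium, by Lemma
\ref{approach}. Lemma \ref{spectrum} then gives the convergence of the spectrum.
In particular the spectral abscissa $s^*$ of $J\phi'(h^*)-1$ converges in
probability to $\Lambda$.

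It remains to check that $\lambda_1=s^*$ along every solution. We have
$J\phi'(h(t))\to J\phi'(h^*)$ in norm, so $\lambda_1\le s^*$ by Gronwall's
inequality. Since $\mathcal U(t)-e^{-t}$ is compact, $\lambda_1\ge-1$. This
settles the case $s^*=-1$. If $s^*>-1$, then for $s<s^*$ close to $s^*$ the
operator $J\phi'(h^*)-1-s$ has no spectrum on the imaginary axis, and it has a
nonzero unstable subspace. An exponential dichotomy on a half-line persists, with
the same unstable dimension, under perturbations that are uniformly small in
operator norm \cite[Chapter IV]{DK}. We apply this at large times. Since
$\mathcal U(t)$ is invertible, it follows that $\lambda_1\ge s$. Hence
$\lambda_1=s^*$.

\emph{Step 3: proof of (ii).} Now $b$ is $\sigma$ times an Ornstein--Uhlenbeck
process in $\cD_l$. Take $\tau$ and $\delta$ from Step 1, and $\delta'$ from Lemma
\ref{approach}. Call the window $[n\tau,(n+1)\tau]$ bad if $\|b\|>\delta'$
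somewhere within distance $1/\delta'$ of it. By the ergodic theorem, the upper
density of bad windows is almost surely at most a number $q(\sigma)$. This number
does not depend on $\eps$, and it tends to $0$ as $\sigma\to0$. On a bad window,
tangent vectors grow at most by the factor $e^{8L\tau}$. On all other sufficiently
late windows, (\ref{half}) holds. Hence
\[
\lambda_1\le8Lq(\sigma)-(1-q(\sigma))\frac{\ln2}{\tau},
\]
which is negative for small $\sigma$. \qed

\end{document}
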